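# Flat Penalty Terms and B-Stationarity for Cardinality-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Broesamle showed that feasible limits of KKT points of a general penalty method for cardinality-constrained optimization problems are M-stationary under CC-MFCQ. An M-stationary point with fewer than the permitted $S$ nonzero entries may still admit a feasible descent direction. We show that a suitable member of the same class of penalty terms removes this defect. For $\phi(x,y)=x^2y^{3-\log y}$, every feasible limit of second-order points of the subproblems is B-stationary, provided that CC-LICQ holds and the $C^2$ data are analytic, semialgebraic or convex near the limit.

For such data and affine constraints, we prove an alternative without any constraint qualification. The limit is a KKT point of the problem without the cardinality constraint, or it is M-stationary with at least $S-\nu$ nonzero entries. Here $\nu$ is a rank defect of the active constraints, and the bound is attained. Among the terms $x^2y^\beta$ with $\beta\ge2$, none gives these conclusions for all polynomial problems, and exactly those with $\beta\ge3$ give them for all locally convex problems.

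**Keywords:** Cardinality constraint, Penalty method, B-stationarity, Second-order conditions, Subanalytic sets, Convergence

## 1 Introduction

We study nonlinear programs in which at most $S$ variables may be nonzero. Such cardinality-constrained optimization problems (CCOPs) model subset selection, sparse principal components and portfolios with few assets; see the survey [1].

Throughout, $e$ is the all-ones vector and $e_i$ the $i$-th unit vector. We write $\operatorname{supp}(x)=\{i:x_i\ne0\}$ and $\|x\|_0=|\operatorname{supp}(x)|$. For an index set $J$, the corresponding subvector is $x_J$ and the complement is $J^c$. The problem is

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X,\quad \|x\|_0\le S, \tag{CCOP}$$

where $1\le S<n$ is an integer and

$$X=\{x\in\mathbb R^n: g(x)\le0,\ h(x)=0,\ x_i\ge0\ \text{for } i\in N\}.$$

The functions $f,g,h$ are twice continuously differentiable, and $N$ may be empty.

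The continuous reformulation of [2, 3] makes (CCOP) accessible to nonlinear programming solvers. Regularization methods for it were analyzed in [2, 4]. Broesamle [5] introduced a general class of penalty terms and proved the following result [5, Theorem 3.7]: if KKT points of the penalty subproblems converge, as the penalty parameter tends to infinity, to a feasible point satisfying CC-MFCQ, then this point is M-stationary. For other methods, the same conclusion is known under weaker constraint qualifications [6, 7].

This conclusion is weak when $\|x^*\|_0<S$, because M-stationarity ignores the variables that vanish at $x^*$. For example, the origin is M-stationary whenever it is feasible. One would like B-stationarity, that is, the absence of feasible first-order descent directions.

Stronger conclusions are known for methods that handle supports explicitly, through projections or exchanges of variables [8, 9]. In particular, Birgin and Martínez [10] recently obtained B-stationary limits under a linear independence condition by adding constraint-preserving swaps to an augmented Lagrangian method. They need neither analyticity nor convexity. For the continuous reformulation, Lämmel and Shikhman [11] relate the index of KKT points of a Scholtes-type regularization to that of their limit, assuming that the limit is nondegenerate.

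We prove that the penalty method of [5] itself has B-stationary limits, without combinatorial steps and without assuming that the limit is nondegenerate or isolated. Theorem 3.6 concerns feasible limits of second-order points at which CC-LICQ holds. For penalty terms $x^2\psi(y)$ satisfying Condition 3.1, our results are as follows.

| Data near the limit | B-stationarity holds for | It can fail for |
|---|---|---|
| $f$ quadratic, constraints affine | every $\psi$ | none |
| $f,g$ convex, $h$ affine | $y^\beta$ with $\beta\ge3$, and $y^{3-\log y}$ | $y^\beta$ with $2\le\beta<3$ |
| analytic or semialgebraic | $y^{3-\log y}$ | every $y^\beta$, and $\exp(3-3/y)$ |
| $C^\infty$ | none | every $\psi$ |

For affine constraints, the theorem also has a version without any constraint qualification. Our hypotheses on the iterates and on the data are stronger than those of [5, Theorem 3.7], and for nonlinear constraints so is the constraint qualification. Examples show that none of these strengthenings can be omitted.

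The idea of using second-order conditions of the subproblems to improve the limit comes from complementarity-constrained optimization [12, 13]. The loss of stationarity at singular points of a feasible set was studied for low-rank matrices in [14]. Our proof for analytic data uses the uniformization and normal crossings theorems in the form given in [15].

Section 2 collects definitions and tools. Section 3 introduces the penalty terms and proves the convergence theorem. Section 4 contains the counterexamples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Nonlinear programming

**Definition 2.1** A KKT point of a nonlinear program is a *second-order point* if, for some choice of multipliers, the Hessian of the Lagrangian is positive semidefinite on the subspace orthogonal to the gradients of all equality constraints and all active inequality constraints.

This is the weak second-order necessary condition. It holds at local minimizers if, for instance, the constraints are affine or satisfy LICQ.

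### 2.2 The continuous reformulation and stationarity

Let $Y=\{y\in[0,1]^n:e^Ty\ge n-S\}$. The continuous reformulation from [2] reads

$$\min_{x,y}\ f(x)\quad\text{s.t.}\quad x\in X,\quad y\in Y,\quad x_iy_i=0\quad(i=1,\dots,n). \tag{CCOP-NLP}$$

Let $x^*$ be feasible for (CCOP), and put $T=\operatorname{supp}(x^*)$. We also use the tightened and the relaxed problem,

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X,\quad x_{T^c}=0, \tag{TNLP}$$

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X. \tag{REL}$$

**Definition 2.2** The point $x^*$ is *M-stationary* if it is a KKT point of (TNLP). It is *B-stationary* if $\nabla f(x^*)^Td\ge0$ for every $d$ in the Bouligand tangent cone of the feasible set of (CCOP) at $x^*$.

**Proposition 2.3** *Let $x^*$ be feasible for (CCOP). Suppose that it is a KKT point of (REL), or that it is M-stationary with $\|x^*\|_0=S$. Then $x^*$ is B-stationary. If, in addition, $f$ and all $g_i$ are convex near $x^*$ and $h$ is affine, then $x^*$ is a local minimizer of (CCOP).*

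*Proof* The feasible set of (CCOP) is contained in $X$. If $\|x^*\|_0=S$, it coincides near $x^*$ with the feasible set of (TNLP). A KKT point admits no tangent descent direction, and it is a local minimizer for locally convex data. □

**Definition 2.4** Let $A$ be the matrix whose rows are the gradients at $x^*$ of all $h_j$ and all active $g_i$. Let $A_T$ consist of its columns with index in $T$.

a) *CC-LICQ* holds at $x^*$ if $A_T$ has full row rank.

b) *CC-MFCQ* holds at $x^*$ if MFCQ holds there for (TNLP).

c) The *rank defect* of $x^*$ is $\nu(x^*)=\operatorname{rank}A-\operatorname{rank}A_T$.

For $N=\emptyset$, a) is the definition from [2, 3]. As in [10], the sign constraints are not included in $A$, which weakens the condition. CC-LICQ implies $\nu(x^*)=0$.

### 2.3 Monomial parametrizations

We use two results from [15].

- A closed subanalytic set is the image of a real analytic manifold under a proper real analytic map [15, Theorem 0.1].
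- A real analytic function that does not vanish identically on any component of a manifold becomes, after composition with a suitable proper surjective real analytic map, locally a monomial times a nonvanishing analytic function [15, Corollary 4.9].

**Proposition 2.5** *Let $(z^k)$ be a sequence in a compact subanalytic set $W\subset\mathbb R^q$. After passing to a subsequence, there are a neighborhood $U$ of the origin in some Euclidean space, an analytic map $\Pi:U\to W$ and points $t^k\to0$ with $\Pi(t^k)=z^k$, such that each component $u$ of $\Pi$ either vanishes identically or has the form*

$$u(t)=\tilde u(t)\prod_r t_r^{\operatorname{ord}_r u},$$

*with nonnegative integers $\operatorname{ord}_ru$ and a nonvanishing analytic function $\tilde u$.*

*Proof* By the first result, $W$ is the image of a compact analytic manifold. Choose a connected component whose image contains infinitely many terms $z^k$. Apply the second result to the product of those coordinate functions that do not vanish identically on it. The new manifold is again compact, so a subsequence of preimages of the $z^k$ converges. In a suitable chart centered at the limit, the product is a monomial times a unit. By unique factorization of analytic germs, so is each factor. □

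With $D_r=t_r\,\partial/\partial t_r$, each such component satisfies

$$D_ru=u\cdot\big(\operatorname{ord}_ru+O(|t_r|)\big),\qquad D_ru=O(|t_r|). \tag{1}$$

## 3 A penalty method with flat penalty terms

We consider penalty terms $\phi(x,y)=x^2\psi(y)$ of the following kind.

**Condition 3.1** *The function $\psi:\mathbb R\to\mathbb R$ is twice continuously differentiable and satisfies:*

A) *$\psi(0)=\psi'(0)=0$ and $\psi(1)=1$.*

B) *$\psi''>0$ and $\psi\psi''\le(\psi')^2$ on $(0,1]$.*

Condition 3.1 is assumed from here on. For $\rho>0$, the penalty subproblem of [5] becomes

$$\min_{x,y}\ f(x)+\rho\sum_{i=1}^nx_i^2\psi(y_i)\quad\text{s.t.}\quad x\in X,\quad y\in Y. \tag{PEN($\rho$)}$$

On $(0,1]$, define

$$w(y)=\frac{\psi(y)}{\psi'(y)},\qquad \eta(y)=\frac{y\psi'(y)}{\psi(y)}.$$

By Condition 3.1, $\psi'$ is positive and increasing, $w$ is nondecreasing, and $0<w(y)\le y$.

### 3.1 Penalty term

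Two further properties describe how flat $\psi$ is at zero.

**(F1)** $\psi'(y)^3=O(\psi(y)^2)$ as $y\downarrow0$. Equivalently, $\psi'(y)=O(w(y)^2)$.

**(F2)** $\psi$ is real analytic at each point of $(0,1]$. As $y\downarrow0$, we have $\eta(y)\to\infty$, and $y^a\eta(y)\to0$ for every $a>0$.

**Theorem 3.2** *For $\beta\ge2$, the function $|y|^\beta$ satisfies Condition 3.1, and it satisfies (F1) if and only if $\beta\ge3$. The function*

$$\psi_*(y)=\begin{cases}y^{\,3-\log y},&y>0,\\0,&y\le0,\end{cases}$$

*is infinitely differentiable and satisfies Condition 3.1, (F1) and (F2).*

*Proof* The statements on powers are immediate. For $y>0$ we have $\psi_*(y)=y^3\exp(-\log^2y)$, and all derivatives tend to zero as $y\downarrow0$. On $(0,1]$, we have $\eta(y)=3-2\log y\ge3$ and

$$y^2\psi_*''/\psi_*=\eta^2-\eta-2\in(0,\eta^2).$$

This gives Condition 3.1 and (F2). Finally, $(\psi_*')^3/\psi_*^2=\eta^3\exp(-\log^2y)$ is bounded. □

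The term $\phi=x^2\psi_*(y)$ belongs to the class of [5, Condition 3.1]. The sign requirements there are evident, and the limit requirements follow from $\partial_x\phi/\partial_y\phi=2y/(x\eta(y))$.

### 3.2 Properties of the penalty subproblems

Let $(x,y)$ be a KKT point of (PEN($\rho$)). Let the vector function $c$ consist of $h$ and of those functions $g_i$ and $-x_i$, $i\in N$, that vanish at $x$. Denote its multiplier by $\lambda$, and the multiplier of $e^Ty\ge n-S$ by $\delta\ge0$. With $\gamma_i=2\rho x_i\psi(y_i)$, the KKT conditions give

$$\nabla f(x)+\nabla c(x)\lambda+\gamma=0, \tag{2}$$

$$\rho x_i^2\psi'(y_i)\ge\delta\ \text{ if }y_i<1,\qquad \rho x_i^2\psi'(y_i)\le\delta\ \text{ if }y_i>0. \tag{3}$$

We write $H=\nabla^2(f+\lambda^Tc)(x)$ and $w_i=w(y_i)$. A vector $d$ is called *tangent* if $\nabla c(x)^Td=0$.

**Lemma 3.3** *If $\delta=0$, then $\gamma=0$. If $\delta>0$, put $B=\{i:y_i<1\}$. Then all $y_i$ are positive, and*

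$$\rho x_i^2\psi'(y_i)=\delta,\quad \gamma_ix_i=2\delta w_i\quad(i\in B),\qquad \sum_{i\in B}y_i=|B|-S\ge1. \tag{4}$$

*For $i\in B$ and $a,v\in\mathbb R$, the Hessian form of $\phi$ satisfies*

$$\rho\nabla^2\phi(x_i,y_i)[(x_ia,v)]\le\delta\big(2w_ia^2+4av+v^2/w_i\big). \tag{5}$$

*If $(x,y)$ is a second-order point, then every tangent $d$ supported in $B$ satisfies, with $a_i=d_i/x_i$,*

$$d^THd\ \ge\ 2\delta\left(\sum_{i\in B}w_ia_i^2-2\,\frac{\big(\sum_{i\in B}w_ia_i\big)^2}{\sum_{i\in B}w_i}\right). \tag{6}$$

*Proof* If $\delta=0$, then (3) gives $x_iy_i=0$ for all $i$, so $\gamma=0$. Let $\delta>0$. Since $\psi'(0)=0$, (3) excludes $y_i=0$ and gives the first two identities in (4). Complementarity gives $e^Ty=n-S$. Thus $B\neq\emptyset$, and $\sum_By_i=|B|-S$ is a positive integer.

The left side of (5) equals $\delta\big(2w_ia^2+4av+\psi''(y_i)v^2/\psi'(y_i)\big)$, and $\psi''/\psi'\le1/w$ by Condition 3.1 B).

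For (6), let $\bar a=\sum_Bw_ia_i/\sum_Bw_i$. Put $v_i=-2w_i(a_i-\bar a)$ on $B$ and $v_i=0$ elsewhere. Then $e^Tv=0$, so $(d,v)$ lies in the subspace of Definition 2.1. By (5),

$$0\le d^THd+\delta\Big(2\sum_Bw_ia_i^2-4\sum_Bw_i(a_i-\bar a)^2\Big),$$

which is (6). □

For sequences of KKT points we usually omit the index $k$. The symbols $O$ and $o$ refer to $k\to\infty$, and $u\asymp v$ means $u=O(v)$ and $v=O(u)$. We put $\epsilon=1/\rho$.

**Theorem 3.4** *Let $\rho^k\to\infty$, and let $(x^k,y^k)$ be KKT points of (PEN($\rho^k$)) with $x^k\to x^*$ and $\|x^*\|_0\le S$. Suppose that CC-LICQ holds at $x^*$ or that $g,h$ are affine. Then $x^*$ is M-stationary.*

*If $x^*$ is not a KKT point of (REL), then the following holds along a subsequence, for a choice of multipliers that leaves $H$ unchanged.*

a) *We have $\delta>0$, and $c$ and $B$ do not depend on $k$. Moreover, $(y,\lambda,\gamma)\to(y^*,\lambda^*,\gamma^*)$, and $\sigma:=\rho\delta$ has a finite positive limit.*

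b) *The set $J=\{j:y_j^*=0\}$ satisfies $T\subseteq J\subsetneq B$ and $\gamma_J^*=0$.*

c) *$|x_j|/\epsilon\to\infty$ for $j\in J$, and $x_i=O(\epsilon)$ for $i\notin J$.*

*Proof* Pass to a subsequence on which $c$ is fixed, $y\to y^*$, and either $\delta=0$ throughout or $\delta>0$ with fixed $B$. We first show that $\gamma$ is bounded and $\gamma_T\to0$. This is trivial if $\delta=0$.

Let $\delta>0$ and $\tau=\sqrt{\delta/\rho}$. Then $x_i^2\psi'(y_i)\le\tau^2$ for all $i$, with equality on $B$. Since $|B|>S\ge|T|$, some $i\in B$ has $x_i\to0$. Hence $\tau\to0$, and

$$T\subseteq J\subseteq B,\qquad |x_j|/\tau\to\infty\quad(j\in J),\qquad x_i=O(\tau)\quad(i\notin J).$$

Because $\sum_By_i\ge1$, there is an index $i_0\in B\setminus J$. Furthermore, $|\gamma_i|\le2\rho\tau\psi(y_i)/\sqrt{\psi'(y_i)}$, with equality on $B$, and $\psi(y)/\sqrt{\psi'(y)}\le y\sqrt{\psi'(1)}$. Therefore

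$$\gamma_J=o(\rho\tau),\qquad \|\gamma\|\asymp|\gamma_{i_0}|\asymp\rho\tau. \tag{7}$$

Suppose that CC-LICQ holds. Active sign constraints concern only indices outside $B$. The rows of (2) with index in $T$ show that the multipliers of $g$ and $h$ are $O(1+\|\gamma_T\|)$. Row $i_0$ then gives $|\gamma_{i_0}|=O(1+\|\gamma_T\|)$. By (7), $\rho\tau$ is bounded.

Suppose instead that $g,h$ are affine. The polyhedron $\{z\in X:z_{J^c}=0\}$ contains $x^*$. By Hoffman's bound [16], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. So this polyhedron contains a point $z$ with $\|z-x\|=O(\tau)$. The KKT conditions imply $(\nabla f(x)+\gamma)^T(z-x)\ge0$. As all products $\gamma_ix_i$ are nonnegative,

$$2\rho\tau^2w_{i_0}\le\sum_{i\notin J}\gamma_ix_i\le O(\tau)\,(1+\|\gamma_J\|).$$

Again (7) shows that $\rho\tau$ is bounded.

Thus $\gamma$ is bounded in all cases, and $\gamma_J\to0$. Under CC-LICQ, (2) now shows that $\lambda$ is bounded. For affine constraints, Carathéodory's lemma allows us to choose $\lambda$ bounded and with the correct signs, while $H=\nabla^2f(x)$ is unaffected. Along a subsequence,

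$$\nabla f(x^*)+\nabla c(x^*)\lambda^*+\gamma^*=0,\qquad\gamma_T^*=0, \tag{8}$$

so $x^*$ is M-stationary. If it is not a KKT point of (REL), then $\gamma^*\ne0$. In that case $\delta>0$, and $\rho\tau\asymp1$ by (7). Since $\sigma=(\rho\tau)^2$, statements a)–c) follow. □

**Lemma 3.5** *Consider a subsequence satisfying Theorem 3.4 a)–c).*

a) *For each tangent $d$ there is a tangent $d'$ supported in $J$ with $\|d'-d\|\le C\|d_{J^c}\|$, where $C$ does not depend on $k$ or $d$, for large $k$.*

b) *There are points $z$ with $c(z)=0$, $z_{J^c}=x_{J^c}$ and $\|z-x^*\|=O(\epsilon)$.*

c) *If the $(x^k,y^k)$ are second-order points, then $|J|\ge S-\nu(x^*)$.*

*Proof* Under CC-LICQ, the $T$-columns of the Jacobian of $h$ and the $g_i$ active at $x^*$ have a uniformly bounded right inverse near $x^*$. For a), set $d_{J^c}$ to zero and correct the components in $T$. For b), prescribe $z_{J^c}=x_{J^c}$ and $z_{J\setminus T}=0$, and solve for $z_T$ by the implicit function theorem. Both constructions respect the active sign constraints, whose indices lie in $J^c$.

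For affine constraints, the tangent vectors form a fixed subspace. On it, the linear map $d\mapsto d_{J^c}$ has a right inverse on its range, which gives a). For b), apply a) to $d=x-x^*$ and put $z=x-d'$.

For c), let $M=B\setminus J$ and $\nu=\nu(x^*)$. There is a space of tangent vectors supported in $T\cup M$, of dimension at least $|M|-\nu$, on which $\|d\|=O(\|d_M\|)$. Under CC-LICQ, choose $d_M$ freely and solve for $d_T$. For affine constraints, take the vectors $d_M$ with $A_Md_M\in\operatorname{range}A_T$, which imposes at most $\nu$ linear conditions, and then the least-norm $d_T$ with $Ad=0$.

If $|M|\ge\nu+2$, this space contains a vector $d\ne0$ with $\sum_Bw_ia_i=0$. Then (4) and (6) give

$$O(\|d_M\|^2)\ge d^THd\ge2\delta\sum_{i\in M}w_ia_i^2=2\rho\sum_{i\in M}\psi(y_i)d_i^2.$$

This is impossible for large $k$, because $y_i^*>0$ on $M$. Hence $|M|\le\nu+1$, and $|J|=|B|-|M|\ge S-\nu$. □

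### 3.3 Convergence result

It remains to exclude indices in $J\setminus T$. Such an index occupies one of the $S$ available places along the sequence, although its variable vanishes in the limit. This is where the flatness of $\psi$ enters.

**Theorem 3.6** *Let $\psi$ satisfy Condition 3.1, and let $\rho^k\to\infty$. Let $(x^k,y^k)$ be second-order points of (PEN($\rho^k$)) with $x^k\to x^*$ and $\|x^*\|_0\le S$. Suppose that CC-LICQ holds at $x^*$ or that $g,h$ are affine. Assume one of the following:*

- **(Q)** *$f$ is quadratic and $g,h$ are affine.*
- **(C)** *$f$ and all $g_i$ are convex near $x^*$, $h$ is affine, and $\psi$ satisfies (F1).*
- **(A)** *Each of $f,g_i,h_j$ is real analytic or semialgebraic near $x^*$, and $\psi$ satisfies (F2).*

*Then $x^*$ is M-stationary, and*

$$x^*\text{ is a KKT point of (REL)}\qquad\text{or}\qquad\|x^*\|_0\ge S-\nu(x^*).$$

*In particular, $x^*$ is B-stationary if $\nu(x^*)=0$, and hence under CC-LICQ.*

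*Proof* M-stationarity is part of Theorem 3.4. The last statement follows from the alternative by Proposition 2.3.

Suppose that both parts of the alternative fail, and take the subsequence from Theorem 3.4. By Lemma 3.5 c), $J\ne T$. Passing to a further subsequence, fix $\ell\in J$ with $|x_\ell|=\min_J|x_j|$. Then $\ell\notin T$, and (4) gives

$$x_\ell\to0,\qquad y_\ell=\max_Jy_j\to0,\qquad w_\ell=\max_Jw_j\to0,\qquad \frac{\psi'(y_\ell)}{\epsilon^2}=\frac{\sigma}{x_\ell^2}\to\infty. \tag{9}$$

Let $z$ be as in Lemma 3.5 b). We have $z_j/x_j\to0$ for $j\in J\setminus T$, and $z_j/x_j\to1$ for $j\in T$. Hence, for large $k$,

$$\gamma^T(x-z)=2\delta\sum_{j\in J}w_j\Big(1-\frac{z_j}{x_j}\Big)\ge\delta w_\ell. \tag{10}$$

We derive a contradiction in each case.

**Case (Q).** The matrix $H$ and the space $V$ of tangent vectors supported in $J$ do not depend on $k$. We have $\sum_Jw_j/\sum_Bw_i\to0$. So (6) for one large $k$, together with the Cauchy–Schwarz inequality, shows that $H$ is positive definite on $V$.

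For $d=x-z\in V$, equations (2), (8) and (10) yield

$$d^TH(x-x^*)=(\gamma^*-\gamma)^Td=-\gamma^Td\le0.$$

Since $x-x^*=d+O(\epsilon)$, we get $d=O(\epsilon)$. Thus $x_\ell=O(\epsilon)$, contrary to Theorem 3.4 c).

**Case (C).** The functions $L=f+\lambda^Tc$ and $L^*=f+\lambda^{*T}c$ are convex near $x^*$, and both agree with $f$ at $x$ and at $z$. By (2) and (10),

$$f(z)-f(x)=L(z)-L(x)\ge\gamma^T(x-z)\ge\delta w_\ell.$$

By (8), Taylor's formula and convexity,

$$L^*(z)\le L^*(x^*)-\gamma^{*T}(z-x^*)+O(\epsilon^2),\qquad L^*(x)\ge L^*(x^*)-\gamma^{*T}(x-x^*).$$

The linear terms are equal, because $\gamma_J^*=0$ and $z_{J^c}=x_{J^c}$. Thus $\delta w_\ell=O(\epsilon^2)$, and $\delta\asymp\epsilon$ gives $w_\ell=O(\epsilon)$. Now (F1) implies $\psi'(y_\ell)=O(\epsilon^2)$, contrary to (9).

**Case (A).** We parametrize the KKT equations by monomials and use derivatives of the parametrization as test directions in the second-order condition.

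*Step 1: Scales.* Put

$$M=B\setminus J,\qquad\theta=\sum_{j\in J}y_j,\qquad\omega_j=w_j/\theta\quad(j\in J).$$

We may assume that $w_j/w_\ell\to s_j\in[0,1]$. Let $J_+=\{j\in J:s_j>0\}$, so that $\ell\in J_+$.

Since $\eta\to\infty$, integration of $\psi'/\psi=\eta/y$ gives $\psi(y)=O(y^\beta)$ for every $\beta$. By (F2), the same holds for $\psi'=\eta\psi/y$. Moreover, $\theta\asymp y_\ell$ and $\omega_\ell\asymp1/\eta(y_\ell)$. Hence $\theta\to0$ and $\omega\to0$. By (9) and (F2), for every $a>0$,

$$\epsilon^a=o(\theta),\qquad\theta^a=o(\omega_j)\quad(j\in J_+). \tag{11}$$

Consequently,

$$\theta^{1+a}=o(w_\ell),\qquad\epsilon^a=o(w_\ell)\qquad\text{for every }a>0. \tag{12}$$

*Step 2: Parametrization.* The tuples $(x,\lambda,\gamma,y_M,\epsilon,\sigma,\theta,\omega)$ converge and satisfy

$$\begin{aligned}
&c(x)=0,\qquad\nabla f(x)+\nabla c(x)\lambda+\gamma=0,\qquad\theta+\textstyle\sum_{i\in M}y_i=|B|-S,\\
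&\epsilon\gamma_i=2x_i\qquad(i\notin B),\\
&\epsilon\gamma_i=2x_i\psi(y_i),\qquad x_i^2\psi'(y_i)=\epsilon^2\sigma\qquad(i\in M),\\
&\gamma_jx_j=2\epsilon\sigma\theta\omega_j\qquad(j\in J).
\end{aligned} \tag{13}$$

Let $W$ be the solution set of (13) in a small closed ball around the limit. In (13), $\psi$ is evaluated only near the positive numbers $y_i^*$, $i\in M$, where it is analytic. Thus $W$ is compact and subanalytic.

Apply Proposition 2.5. We regard all variables, including $\delta=\epsilon\sigma$ and $w_j=\theta\omega_j$, as functions of $t$, and evaluate at $t^k$.

Since $\epsilon\to0$, some $\operatorname{ord}_r\epsilon$ is positive. Among these indices $r$, choose one for which $|t_r^k|$ is smallest. Along a subsequence it is fixed, and we label it $1$. Then $|t_1|=O(\epsilon^b)$ for some $b\in(0,1]$. By (11), $\operatorname{ord}_1\theta=0$.

The same choice for $\theta$ gives a different index, labeled $2$. After decreasing $b$, we have $|t_1|+|t_2|=O(\theta^b)$. Using (11) again,

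$$\operatorname{ord}_1\epsilon>0,\quad\operatorname{ord}_1\theta=0,\quad\operatorname{ord}_2\theta>0,\quad\operatorname{ord}_1\omega_j=\operatorname{ord}_2\omega_j=0\quad(j\in J_+). \tag{14}$$

Below, $D=\sum_r\alpha_r^kD_r$ denotes a directional derivative at $t^k$ with convergent coefficients. By (1), $Du\to0$ and $Du=O(|u|)$ for each variable $u$. Differentiating (13) shows that $Dx$ is tangent and that

$$d^TH\,Dx=-d^TD\gamma\quad\text{for all tangent }d, \tag{15}$$

$$x_jD\gamma_j=2\delta w_j\Big(\frac{D\delta}{\delta}+\frac{Dw_j}{w_j}-\frac{Dx_j}{x_j}\Big)\quad(j\in J). \tag{16}$$

*Step 3: $\operatorname{ord}_1x_j=0$ for $j\in J_+$.* Take $D=D_1$. Then $Dx=O(\epsilon^b)$ and $Dx_{J^c}=O(\epsilon)$. Lemma 3.5 a) gives a tangent $d$ supported in $J$ with $d-Dx=O(\epsilon)$. Since $\epsilon/x_j\to0$ on $J$,

$$a_j:=d_j/x_j=Dx_j/x_j+o(1)\to\operatorname{ord}_1x_j.$$

Also $D\delta/\delta\to\operatorname{ord}_1\epsilon$. By (15) and (16),

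$$d^THd=-2\delta\sum_Jw_ja_j\Big(\operatorname{ord}_1\epsilon+\frac{Dw_j}{w_j}-a_j+o(1)\Big)+O(\epsilon^{1+b}).$$

On the other hand, (6) gives $d^THd\ge2\delta\sum_Jw_ja_j^2-O(\delta w_\ell^2)$. Subtract these relations and divide by $2\delta w_\ell$. By (14), $Dw_j/w_j\to0$ on $J_+$. Using (12), we obtain in the limit

$$\operatorname{ord}_1\epsilon\cdot\sum_{j\in J_+}s_j\operatorname{ord}_1x_j\le0.$$

All orders are nonnegative, so the claim follows.

*Step 4: An inequality for derivatives with $D\epsilon=0$.* Put

$$d=Dx,\qquad a_j=Dx_j/x_j,\qquad Z=\sum_Jw_ja_j=O(w_\ell),\qquad u=D\theta+2Z=O(\theta).$$

Fix $i_0\in M$ and define

$$v_j=-2w_ja_j\ \ (j\in J),\qquad v_{i_0}=Dy_{i_0}+u,\qquad v_i=Dy_i\ \ (i\in M\setminus\{i_0\}),$$

with $v_i=0$ outside $B$. Since $\sum_MDy_i=-D\theta$, we have $e^Tv=0$. The second-order condition and (15) therefore give

$$0\le\sum_{i=1}^nR_i,\qquad R_i:=\rho\nabla^2\phi(x_i,y_i)[(d_i,v_i)]-d_iD\gamma_i.$$

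For $i\notin B$, we have $D\gamma_i=2\rho d_i$, so $R_i=0$.

For $i\in M$, (13) says that $\rho\nabla\phi(x_i,y_i)=(\gamma_i,\delta)$. Since $D\epsilon=0$, the matrix $\rho\nabla^2\phi(x_i,y_i)$ maps $(Dx_i,Dy_i)$ to $(D\gamma_i,D\delta)$. Hence

$$\sum_{i\in M}R_i=(2u-D\theta)D\delta+\rho x_{i_0}^2\psi''(y_{i_0})u^2=\delta\Big((D\theta+4Z)\frac{D\sigma}{\sigma}+O(\theta^2)\Big).$$

For $j\in J$, (5) bounds the Hessian term by $-2\delta w_ja_j^2$. With (16), this gives

$$R_j\le-2\delta\Big(w_ja_j\frac{D\sigma}{\sigma}+a_jDw_j\Big).$$

We add these relations. Since $D\sigma\to0$ and $\theta^2=o(w_\ell)$,

$$\sum_{j\in J}w_j\,\frac{Dx_j}{x_j}\,\frac{Dw_j}{w_j}\le O\big(|D\sigma|\,|D\theta|\big)+o(w_\ell). \tag{17}$$

*Step 5: $\operatorname{ord}_2x_j=0$ for $j\in J_+$.* Take $D=D_2+\alpha D_1$ with $\alpha=-D_2\epsilon/D_1\epsilon$. This coefficient converges by (1) and (14), and $D\epsilon=0$. We have $D\sigma=O(\theta^b)$ and $D\theta=O(\theta)$. By (12), the right side of (17) is $o(w_\ell)$.

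For $j\in J_+$, Step 3 and (14) give $Dx_j/x_j\to\operatorname{ord}_2x_j$ and $Dw_j/w_j\to\operatorname{ord}_2\theta$. Dividing (17) by $w_\ell$ yields

$$\operatorname{ord}_2\theta\cdot\sum_{j\in J_+}s_j\operatorname{ord}_2x_j\le0,$$

which proves the claim.

*Step 6: The contradiction.* Take

$$D=\sum_rD_r+\alpha_1D_1+\alpha_2D_2,$$

with $\alpha_1,\alpha_2$ chosen so that $D\epsilon/\epsilon=D\theta/\theta=0$. By (14), the matrix of this linear system converges to a nonsingular triangular matrix. So the coefficients exist for large $k$ and converge. The right side of (17) is again $o(w_\ell)$.

For $j\in J_+$, Steps 3 and 5 and (14) give

$$\frac{Dx_j}{x_j}\to\sum_r\operatorname{ord}_rx_j,\qquad\frac{Dw_j}{w_j}=\frac{D\omega_j}{\omega_j}\to\sum_r\operatorname{ord}_r\omega_j.$$

Therefore

$$\sum_{j\in J_+}s_j\Big(\sum_r\operatorname{ord}_rx_j\Big)\Big(\sum_r\operatorname{ord}_r\omega_j\Big)\le0.$$

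Every summand is nonnegative. The summand for $j=\ell$ is positive, because $x_\ell\to0$ and $\omega_\ell\to0$. This contradiction completes the proof. □

**Corollary 3.7** *Let $\phi(x,y)=x^2\psi_*(y)$ and $\rho^k\to\infty$. Let $(x^k,y^k)$ be second-order points of (PEN($\rho^k$)), and let $x^*$ be a feasible accumulation point of $(x^k)$ satisfying CC-LICQ. If the data are analytic or semialgebraic near $x^*$, then $x^*$ is B-stationary. If $f$ and all $g_i$ are convex near $x^*$ and $h$ is affine, then $x^*$ is a local minimizer of (CCOP). The latter also holds for $\phi(x,y)=x^2|y|^\beta$ with $\beta\ge3$.*

*Proof* Combine Theorems 3.2 and 3.6 with Proposition 2.3. □

The portfolio problems tested in [5] have a convex quadratic objective, a budget constraint, a return constraint and bounds $0\le x\le u$, where we take $u>0$. Because of the sign constraints, CC-MFCQ fails at every feasible point. Case (Q) nevertheless applies, also to $\phi=x^2y^2$, and $\nu(x^*)\le2$. Every feasible limit of second-order points is therefore a global minimizer or holds at least $S-2$ assets. It is a local minimizer whenever $\nu(x^*)=0$.

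## 4 Sharpness of the assumptions

All constraints in this section are affine, so local minimizers of the subproblems are second-order points. Put

$$P(x)=\min_{y\in Y}\sum_ix_i^2\psi(y_i).$$

A local minimizer of $f+\rho P$ on $X$, together with a minimizing $y$, is a local minimizer of (PEN($\rho$)). Only the values of $f$ near the limit matter.

Except in Example 4.5, we take $X=\mathbb R^n$ and $S=1$, and the limit is the origin with $\nabla f(0)\ne0$. Then CC-LICQ holds, and the limit is not B-stationary.

### 4.1 The penalty term

**Theorem 4.1** *Suppose that $\psi(y)\ge Cy^\beta$ on $[0,1]$ for some $C>0$ and $\beta\ge2$. Then there is a polynomial $f$ on $\mathbb R^2$ with $\nabla f(0)\ne0$ for which (PEN($\rho$)) has local minimizers with $x\to0$ as $\rho\to\infty$. If $\beta<3$, the same occurs for an analytic function $f$ that is convex near the origin.*

*Proof* Let $\kappa=2/(\beta-1)$ and $x_2\ne0$. The choice $y=(1,0)$ gives $P(x)\le x_1^2$. Convexity gives $\psi(y_1)\ge1-\psi'(1)y_2$ on $Y$. A minimizing $y$ thus satisfies $x_2^2\psi(y_2)\le\psi'(1)x_1^2y_2$, so $y_2=O(|x_1/x_2|^\kappa)$. Hence

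$$P(x)=x_1^2\big(1+O(|x_1/x_2|^\kappa)\big).$$

For the first claim, choose an integer $q$ with $\kappa(q-2)>1$, and let

$$f(x)=-2x_1-x_1x_2+x_2^q/q.$$

Substitute $x_1=\epsilon u$ and $x_2=\epsilon^{1/(q-1)}v$. Uniformly on $[\frac12,\frac32]^2$,

$$f+\rho P=\epsilon(u^2-2u)+\epsilon^{q/(q-1)}\big(v^q/q-uv+o(1)\big).$$

For the second claim, $\kappa>1$. Choose an even $q$ with $\kappa(q-3)>q+1$, and let

$$f(x)=-2x_1+\frac{x_1^2}{1+x_2}+\frac{x_2^q}{q}.$$

This function is convex for $x_2>-1$. Substituting $x_1=\epsilon u$ and $x_2=\epsilon^{2/(q-1)}v$ gives, uniformly on the same square,

$$f+\rho P=\epsilon\big((1+\epsilon)u^2-2u\big)+\epsilon^{2q/(q-1)}\big(v^q/q-u^2v+o(1)\big).$$

In both cases, consider minimizers over the square. The first term forces $u\to1$, and then the second forces $v\to1$. For large $\rho$, these minimizers are interior, and hence they are local minimizers of $f+\rho P$. □

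In particular, the term $x^2y^2$ from [5] fails already for a cubic polynomial. A penalty term can also be too flat.

**Example 4.2** Let $\psi(y)=\exp(3-3/y)$ for $y>0$, extended by zero. It satisfies Condition 3.1 with $\eta(y)=3/y$, so only the last requirement of (F2) fails. Let

$$f(x)=-2x_1\sqrt{4+x_2}-2x_3\sqrt{1-x_2-x_2^3}.$$

Define $s\to0$ by $\rho^2\psi(s)=1$. We minimize the penalized objective under the additional restrictions $y_2\le\frac14$ and $x_2=\sqrt s\,v$ with $v\in[\frac12,\frac32]$.

The optimal $x_1$ and $x_3$ are $O(\epsilon)$ and contribute

$$-\epsilon\Big(\frac{4+x_2}{\psi(y_1)}+\frac{1-x_2-x_2^3}{\psi(y_3)}\Big).$$

Since $1/\psi$ is convex and decreasing, the choice $y_1=1-y_2$, $y_3=1$ is optimal. Put $\chi(y)=1/\psi(1-y)-1=3y+O(y^2)$. The objective, multiplied by $\rho$, becomes

$$-5+x_2^3-(4+x_2)\chi(y_2)+x_2^2\,\psi(y_2)/\psi(s).$$

The last quotient is at most $\exp(-3s^{-1/4})$ at $y_2=s-s^{7/4}$, and at least $\exp(s^{-1/4})$ for $y_2\ge s+s^{7/4}$. So the minimum over $y_2$ is attained below $s+s^{7/4}$ and equals

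$$-5-12s+s^{3/2}(v^3-3v)+O(s^{7/4}).$$

The minimizers satisfy $v\to1$ and $y_2\to0$, so the additional restrictions are eventually inactive. We obtain local minimizers with $x\to0$.

### 4.2 The iterates, the data and the constraint qualification

The next three examples apply to every $\psi$ satisfying Condition 3.1.

**Example 4.3 (KKT points do not suffice)** Let $f(x)=(x_1-1)^2+(x_2-1)^2$. The points $y=(\frac12,\frac12)$, $x_1=x_2=1/(1+\rho\psi(\frac12))$ are KKT points of (PEN($\rho$)), and $x\to0$.

**Example 4.4 ($C^\infty$ data do not suffice)** Let

$$f(x)=-x_1+\exp(-1/x_2^2)\sin^2(1/x_2),$$

extended continuously to $x_2=0$. Each point $\bar x^k=(0,1/(k\pi))$ is a strict local minimizer of (CCOP). The function $P$ is continuous and nonnegative, and it vanishes exactly on the feasible set. Hence minimizers of $f+\rho P$ over a small closed ball around $\bar x^k$ converge to $\bar x^k$ as $\rho\to\infty$. For a suitable $\rho^k\ge k$, there is thus a local minimizer within distance $1/k$ of $\bar x^k$. These points converge to the origin.

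**Example 4.5 (The bound $S-\nu$ is attained, and CC-MFCQ does not suffice)** Fix $\nu\ge1$. Take variables $x_0,\dots,x_{\nu+2}$ and $S=\nu+1$, and consider

$$f(x)=x_0-\sum_{i=1}^{\nu+2}x_i,\qquad x_i-x_j\le x_0-1\quad(1\le i,j\le\nu+1,\ i\ne j).$$

At $x^*=e_0$, CC-MFCQ holds with direction $e_0$. The rank defect is $\nu$, and $\|x^*\|_0=S-\nu$. The vector $e_{\nu+2}$ is a feasible descent direction, so $x^*$ is neither B-stationary nor a KKT point of (REL).

Substitute $x=e_0+\epsilon u$, so that the constraints become $u_i-u_j\le u_0$. The minimizing $y_0$ in the definition of $P$ tends to zero. Hence $\rho(f+\rho P-1)$ converges, uniformly on bounded sets, to $u_0+G(u)$, where

$$G(u)=-\sum_{i\ge1}u_i+\min\Big\{\sum_{i\ge1}u_i^2\psi(y_i):\ y\in[0,1]^{\nu+2},\ \sum_{i\ge1}y_i\ge2\Big\}.$$

Let $b=1/(\nu+1)$, and define $\bar u$ by

$$\bar u_0=0,\qquad \bar u_1=\dots=\bar u_{\nu+1}=\frac1{2\psi(b)},\qquad \bar u_{\nu+2}=\frac12.$$

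Condition 3.1 gives $\psi'(1)\le\psi'(b)/\psi(b)<\psi'(b)/\psi(b)^2$. Therefore $y=(b,\dots,b,1)$ is the unique minimizer in $G(\bar u)$. It remains the minimizer near $\bar u$ on the subspace $V=\{u_0=0,\ u_1=\dots=u_{\nu+1}\}$.

Since the minimizing $y$ is unique for all $u$ near $\bar u$, the function $G$ is continuously differentiable there. We have $\nabla G(\bar u)=0$, and $G$ is locally a strictly convex quadratic on $V$. On the feasible cone, $u_0$ is at least a positive multiple of the distance to $V$. Thus $\bar u$ is a strict local minimizer of $u_0+G(u)$ on this cone. By uniform convergence, the subproblems have local minimizers with $x\to x^*$.

## 5 Conclusions

Within the class of [5], the choice of the penalty term determines how strong the limits of second-order points are. Under CC-LICQ, the single term $x^2y^{3-\log y}$ makes every feasible limit B-stationary for analytic or semialgebraic data, and a local minimizer for convex data. For convex data the simpler term $x^2y^3$ suffices, whereas $x^2y^2$ does not. For affine constraints and the same classes of objectives, no constraint qualification is needed to bound the unused part of the cardinality budget by the rank defect, unless the limit is already a KKT point of (REL).

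As in [5, Theorem 3.7], feasibility of the limit is assumed and the optimality conditions of the subproblems hold exactly. Inexact solutions and the numerical behavior of the flat term are not studied here.
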